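# AUC Optimization from Multiple Unlabeled Datasets with Arbitrary Knowledge of the Class Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranker can be learned from several unlabeled datasets if something is known about their class priors, such as their values, their order, or one comparison. We ask how accurate it can be when the vector of priors is known only to lie in an *arbitrary* set Π. For every scoring class whose level sets have finite VC dimension d ≥ 2, and datasets of at least 11 instances each, two numbers govern the minimax AUC regret at confidence 3/4. The first is the scale ε at which an explicit exponential energy of Π reaches d. The second measures a coin-tossing problem that does not involve the scoring class.

The upper and lower bounds agree up to universal constants, with two qualifications. The upper bound has a second-order term of at most ε² log N, where N is the number of instances, and it evaluates the coin problem on one eleventh of the data. We compute the rates for priors that are monotone in several attributes and for priors subject to a single comparison. The results are statistical, and the learner is not claimed to be computationally efficient.

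## 1 Introduction

In Uᵐ learning, the training data are m unlabeled datasets that mix the same two classes in different proportions. The only supervision is what the learner knows about these proportions, the class priors. Successive papers have weakened this knowledge. Scott and Zhang (2020) and Lu et al. (2021) use numerical proportions. Xie, Liu, and Li (2023) show that their order suffices for optimizing the AUC. Wu et al. (2023) keep only one comparison between two datasets.

Each of these assumptions comes with its own method, and the guarantees do not say what the assumption is worth. For example, for datasets of size n₀, the excess risk bound of Xie, Liu, and Li is never below order n₀^(−1/2), however many datasets there are. The underlying question is this: *given any knowledge of the class priors, how well can one learn?*

We represent the knowledge by an arbitrary set Π ⊂ [0,1]ᵐ. Let nᵢ be the size of the i-th dataset and π̄ the pooled prior. Let ε be the smallest scale such that

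$$
\mathbb E_{\pi,\pi'\sim\nu}\exp\Big(\varepsilon^2\sum_{i=1}^m n_i(\pi_i-\bar\pi)(\pi_i'-\bar\pi')\Big)\ \ge\ e^{d}
\quad\text{for every distribution }\nu\text{ on }\Pi ,
$$

where π and π′ are independent. The classical second moment method makes ε a lower bound on the regret. We show that essentially only one other obstacle exists, namely deciding which of the two classes is the positive one.

The contributions are as follows.

- **A minimax theorem for every Π and every VC class (Theorem 7).** Suppose that d ≥ 2, all nᵢ ≥ 11 and ε ≤ 1/log N. Then the minimax regret is of order ε plus a sign radius that is independent of the scoring class. The sign radii in the two bounds differ by a factor of 11 in sample size. If the learner may return two scorers and d ≥ 300, the regret is of order ε alone.
- **A converse to the second moment method under unknown noise (Theorem 3 and Lemma 5).** A converse was recently proved for detection in standard Gaussian noise (Zheng and Wang 2026). Ours uses a constant number of independent copies of the data and only a second moment bound on the noise. It also produces training weights rather than a test.
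- **Explicit rates (Section 4).** We treat equal-sized datasets ordered by r attributes, where r = 1 is the setting of Xie, Liu, and Li, and a quantitative form of the setting of Wu et al.

Section 2 fixes the model and Section 3 presents the method and the main theorem. Section 4 contains case studies, Section 5 discusses related work, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminary

Let $p_P$ and $p_N$ be arbitrary unknown class-conditional distributions. For $i=1,\dots,m$, the dataset $U_i$ consists of $n_i$ draws from $\pi_ip_P+(1-\pi_i)p_N$, and all draws are independent. Write $n=(n_1,\dots,n_m)$, $N=\sum_i n_i$ and $\bar\pi=\sum_i n_i\pi_i/N$.

List the instances as $X_1,\dots,X_N$, with $X_j\in U_{i(j)}$. The *profile* of π is the vector $u=u_\pi\in\mathbb R^N$ with $u_j=\pi_{i(j)}-\bar\pi$. Then

$$
X_j\sim\mu+u_j\Delta,\qquad \mu=\bar\pi p_P+(1-\bar\pi)p_N,\qquad \Delta=p_P-p_N .
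$$

With ties counted as one half, a scoring function f satisfies

$$
\mathrm{AUC}(f)-\tfrac12=\tfrac12\iint \operatorname{sgn}(f(x)-f(x'))\,p_P(dx)\,p_N(dx')
=\tfrac12\iint \operatorname{sgn}(f(x)-f(x'))\,\Delta(dx)\,\mu(dx'). \tag{1}
$$

The second equality follows from the antisymmetry of the integrand.

Let $\mathcal F$ be a class of scoring functions. We assume that its level sets $\mathcal S=\{\{f>t\}:f\in\mathcal F,\ t\in\mathbb R\}$ have VC dimension d with $2\le d<\infty$. The *regret* of f is $\sup_{g\in\mathcal F}\mathrm{AUC}(g)-\mathrm{AUC}(f)$.

The learner knows a nonempty set $\Pi\subset[0,1]^m$ containing π. The *minimax regret* $R_n(\mathcal F,\Pi)$ is the infimum of the numbers r for which some randomized learner returns an $f\in\mathcal F$ of regret at most r with probability at least 3/4, for all $\pi\in\Pi$ and all $p_P,p_N$. We define $R_n^{\pm}(\mathcal F,\Pi)$ in the same way, except that the learner returns two scorers and the better one counts.

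Throughout, |·| is the Euclidean norm, and c, C are positive universal constants that may change from line to line. We make the usual measurability assumptions, for which a countable $\mathcal F$ suffices. Suprema are treated as attained, since near-maximizers serve equally well.

## 3 Learning under Arbitrary Prior Knowledge: The Method

For a bounded set $\Theta\subset\mathbb R^N$, define its *energy*

$$
\mathcal E(\Theta)=\inf_\nu\ \log\iint e^{\langle\theta,\theta'\rangle}\,\nu(d\theta)\,\nu(d\theta'),
$$

where ν ranges over finitely supported distributions on Θ. The double integral is a convex quadratic function of ν. With $u_\Pi=\{u_\pi:\pi\in\Pi\}$, the **energy radius** is

$$
\varepsilon_n(\Pi,d)=\inf\{\varepsilon>0:\ \mathcal E(\varepsilon u_\Pi)\ge d\}\in(0,\infty].
$$

Next consider N independent bits, the j-th having mean $\pi_{i(j)}q_P+(1-\pi_{i(j)})q_N$. The **sign radius** $\sigma_n(\Pi)\le1$ is the infimum of the s > 0 for which some test finds the sign of $q_P-q_N$ with probability at least 3/4, for all $\pi\in\Pi$ and all $q_P,q_N\in[0,1]$ with $|q_P-q_N|\ge s$.

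Finally, $\kappa=\inf_{\pi\in\Pi}\min(\bar\pi,1-\bar\pi)$ measures the balance of the pooled data.

**Lemma 1 (Basic properties).**

1. For λ ≥ 1, we have $\mathcal E(\lambda\Theta)\ge\lambda^2\mathcal E(\Theta)\ge0$.
2. Every $\pi\in\Pi$ has $|u_\pi|^2\ge d/\varepsilon_n^2$. Hence $\kappa N\ge d/\varepsilon_n^2$.
3. If all $n_i\ge11$, replacing n by $\lfloor n/11\rfloor$ multiplies $\varepsilon_n$ by at most $\sqrt{22}$ and divides κ by at most 2.

We split the data into 11 independent *blocks*, each holding $\lfloor n_i/11\rfloor$ instances of $U_i$. In Sections 3.1 and 3.2, and in the proofs of their results, N, u, μ and κ refer to one block. There, ε denotes twice the energy radius of a block, so that $\mathcal E(\varepsilon u_\Pi)\ge d$, and

$$\omega=\varepsilon+\varepsilon^2\log(1/\kappa).$$

We assume that ω is below a small universal constant, since otherwise every scorer has regret O(ω).

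### 3.1 Consistent AUC Learning from a Weight Vector

For $W\in\mathbb R^N$ with $\sum_jW_j=0$ and $|W|\le1$, define on one block

$$
G_W(f)=\frac1{2N}\sum_{j<l}(W_j-W_l)\operatorname{sgn}(f(X_j)-f(X_l)),\qquad
\Lambda_W(S)=\sum_jW_j\mathbf 1_S(X_j).
$$

If W is constant on each dataset and decreases with i, maximizing $G_W$ is the pairwise problem of Xie, Liu, and Li with the zero-one loss and particular pair weights.

**Lemma 2 (Weighted AUC consistency).** Fix W and let $\beta=\langle W,u\rangle$. With probability at least 0.99,

$$
\sup_{f\in\mathcal F}\big|G_W(f)-\beta(\mathrm{AUC}(f)-\tfrac12)\big|\le C\sqrt d,
\qquad
\sup_{S\in\mathcal S}|\Lambda_W(S)-\beta\Delta(S)|\le C\sqrt d .
$$

It therefore suffices to find weights with $|\beta|\gtrsim\sqrt d/\varepsilon$, together with the sign of β. In general no fixed W works for all of Π, so the weights must be learned.

### 3.2 Learning the Weights

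**From energy to a witness.** For $a\in[-\frac12,\frac12]^k$, let $P_a$ be the law on $[-1,1]^k$ with density $\prod_j(1+a_jz_j)$ relative to the uniform law $P_0$. Write $\mathbb E_a$ for its expectation. Squares of vectors are taken coordinatewise.

**Theorem 3 (Lipschitz witness).** There are universal constants $B,c_0,c>0$ such that $x(\theta)=(24\theta,\,48B\theta^2)$ maps $[-c_0,c_0]^N$ into $[-\frac12,\frac12]^{2N}$ and the following holds. For every nonempty $\Theta\subset[-c_0,c_0]^N$, some 1-Lipschitz function φ on $[-1,1]^{2N}$ satisfies

$$
\mathbb E_0\varphi=0,\qquad \mathbb E_{x(\theta)}\varphi\ \ge\ c\sqrt{\mathcal E(\Theta/\sqrt6)}-1\quad\text{for all }\theta\in\Theta .
$$

**From a witness to weights.** Our data do not follow the laws $P_a$. However, $x\mapsto\mathbb E_x\varphi$ is a multilinear polynomial, so it can be evaluated without bias under any independent centered noise.

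**Lemma 4 (Arbitrary noise).** Let T be a multilinear polynomial on $\mathbb R^k$ with $|\nabla T|\le1$ on $[-\frac12,\frac12]^k$. There is a randomized map $Z\mapsto w\in\mathbb R^k$ with the following property. Whenever Z has independent coordinates, $\mathbb EZ_j^2\le1/4$ and $\mathbb EZ=x$,

$$
\mathbb E|w|^2\le1,\qquad \mathbb E\big(\langle w,x\rangle-T(x)+T(0)\big)^2\le1 .
$$

Together these results turn any function that slightly separates the classes into good weights. We call such a function a *probe*.

**Lemma 5 (Weights from a probe).** There are universal constants $c_2,C_2$ such that the following holds with $Q=c_2\sqrt d/\varepsilon$. Given a function $h\ge0$ and five blocks, a randomized rule returns W with

$$\textstyle\sum_jW_j=0,\qquad |W|\le1,\qquad \|W\|_\infty\le2/Q .$$

If $p_P(h^2)\le1$, $p_N(h^2)\le1$ and $|\Delta(h)|\ge C_2\varepsilon$, then $|\langle W,u\rangle|\ge Q$ with probability at least 0.99.

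**Finding a probe.** Trying every member of a fine net of $\mathcal S$ would replace d by $d\log(1/\varepsilon)$. We instead try differences between successive nets, rescaled to exploit their small mass. Lemma 5 permits this because it constrains only the second moment of h.

Let $K=\lceil\log_2(1/\omega)\rceil$. Put $\alpha_k=2^{-k}$ and $\lambda_k=k^2$ for $k\le K$, and put $\alpha_{K+1}=\kappa\omega$ and $\lambda_{K+1}=1$.

> **Algorithm 1**
>
> 1. Let $\hat\mu$ be the empirical measure of block 1, and let $\mathcal S_0=\{\emptyset\}$. For $1\le k\le K+1$, take a smallest $\alpha_k$-net $\mathcal S_k\subset\mathcal S$ for the distance $\hat\mu(S\triangle S')$.
> 2. For $S\in\mathcal S_k$ and $S'\in\mathcal S_{k-1}$ with $\hat\mu(S\triangle S')\le2\alpha_{k-1}$, call $S\setminus S'$ and $S'\setminus S$ *links of level k*.
> 3. For each link A of level k and each $s\in\{0,\dots,k\}$, apply Lemma 5 to $2^{s/2}\mathbf 1_A$ on blocks 2–6. This gives a *candidate* $(k,A,W)$.
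> 4. Keep the candidate that maximizes $\lambda_k|\Lambda_W(A)|$ on block 7.
> 5. On block 8, compute $f_+=\arg\max_{\mathcal F}G_W$, $f_-=\arg\min_{\mathcal F}G_W$ and $\hat S=\arg\max_{\mathcal S}|\Lambda_W|$.
> 6. Fix a sign test valid for gaps of at least σ + ω, where σ is the sign radius of a block. Apply it to the bits $\mathbf 1_{\hat S}(X_j)$ in each of blocks 9–11. Return $f_+$ if the majority answer is the sign of $\Lambda_W(\hat S)$, and $f_-$ otherwise.

**Lemma 6 (Selection).** Let $D=\sup_{S\in\mathcal S}|\Delta(S)|$. There is a universal $C_3$ such that, if $D\ge C_3\omega$, the weights kept in step 4 satisfy $|\langle W,u\rangle|\ge Q/2$ with probability at least 0.97.

### 3.3 Theoretical Analysis

We return to the notation of the full sample.

**Theorem 7 (Minimax regret for arbitrary prior knowledge).** Let Π be any nonempty subset of $[0,1]^m$, let all $n_i\ge11$, and let the level sets of $\mathcal F$ have VC dimension $2\le d<\infty$. Put $\varepsilon=\varepsilon_n(\Pi,d)$ and $\omega=\min\{1,\ \varepsilon+\varepsilon^2\log(1/\kappa)\}$.

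**(a)** The minimax regret satisfies

$$
c\,\min\{1,\ \varepsilon+\sigma_n(\Pi)\}\ \le\ R_n(\mathcal F,\Pi)\ \le\ C\big(\omega+\sigma_{\lfloor n/11\rfloor}(\Pi)\big).
$$

**(b)** We have $R^\pm_n(\mathcal F,\Pi)\le C\omega$. If $d\ge300$, then also $R^\pm_n(\mathcal F,\Pi)\ge c\min\{1,\varepsilon\}$.

**(c)** If the profiles of Π for the sizes $\lfloor n/11\rfloor$ have pairwise nonnegative inner products, then

$$c\min\{1,\varepsilon\}\le R_n(\mathcal F,\Pi)\le C\omega .$$

The lower bounds also hold for learners whose outputs lie outside $\mathcal F$.

By Lemma 1, $\log(1/\kappa)\le\log N$ whenever ε ≤ 1. Hence ω ≍ ε for every Π once $\varepsilon\le1/\log N$. If the pooled prior stays away from 0 and 1, then ω ≍ min{1, ε} with no restriction on ε. In these regimes the scoring class matters only through d, and the cost of naming the positive class does not grow with d.

Some lower limit on the dataset sizes is needed in (b). Take $n_i=1$ and $\Pi=\{\pi\in\{0,1\}^N:\frac14\le\bar\pi\le\frac34\}$. Then ω → 0 as N → ∞, by Lemma 8 below. Yet independent fair values $\pi_i$ lie in Π with probability tending to one, and they make the data an i.i.d. sample from $(p_P+p_N)/2$. Such a sample does not reveal how the mixture splits into classes.

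## 4 Case Studies

Any particular ν gives a lower bound on the energy radius. The next lemma gives upper bounds.

**Lemma 8 (Subspace bound).** Suppose that the projection of every profile onto a fixed L-dimensional subspace has squared norm at least $I'>0$. Then $\varepsilon_n^2\le2e\sqrt{d(d+L)}/I'$.

Let $I=\inf_\Pi|u_\pi|^2>0$. Lemmas 1 and 8 give, for every Π,

$$
d/I\ \le\ \varepsilon_n(\Pi,d)^2\ \le\ C\,(d+\sqrt{dm})/I .
$$

The left side is the value for exactly known priors. By Lemma 1, the ratio of $\varepsilon_n^2$ to $d/I$ is nonincreasing in d. In this sense, missing knowledge of any kind costs relatively less for richer models, and only a constant factor once d ≥ m.

In the two corollaries, all datasets have the same size $n_0\ge11$.

**Corollary 9 (Several ordered attributes).** Index the datasets by $\{1,\dots,2^J\}^r$, where J ≥ 2 and $m=2^{Jr}$. Let Π consist of the priors that are nonincreasing in each coordinate and satisfy $|u_\pi|^2\ge I$, where $0<I\le16^{-r}n_0\sqrt m/2$. Then, with constants depending only on r,

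$$
\varepsilon_n^2\ \asymp\ \frac{d+\sqrt{d\,(\log m)^r}}{I}.
$$

If $\varepsilon_n\le1/\log N$, then $R_n(\mathcal F,\Pi)\asymp\varepsilon_n$.

In this range, the order gives the same rate as the exact priors precisely when $d\gtrsim(\log m)^r$.

**Corollary 10 (A single comparison).** Let m ≥ 4 be even, $0<g\le1$ and $0<I\le N/8$. Let $\Pi=\{\pi:\pi_1\ge\pi_2+g,\ |u_\pi|^2\ge I\}$. Then

$$
\varepsilon_n^2\asymp\min\Big\{\frac d{n_0g^2},\ \frac{d+\sqrt{dm}}I\Big\}.
$$

If $\varepsilon_n\le1/\log N$, then $R_n(\mathcal F,\Pi)\asymp\varepsilon_n+\min\{1,\,1/(g\sqrt{n_0})\}$.

The two compared datasets alone give regret of order $\sqrt d/(g\sqrt{n_0})$. Enough further datasets with varied but unknown priors remove the factor $\sqrt d$, and no number of them removes the rest.

## 5 Related Works

**Uᵐ learning.** Menon et al. (2015) and Charoenphakdee, Lee, and Sugiyama (2019) study the invariance of AUC maximization under mutual contamination, which underlies (1). Scott and Zhang (2020) weight pairs of datasets using their label proportions, and Lu et al. (2021) use known priors in a surrogate classification problem. Xie, Liu, and Li (2023) prove upper bounds for kernel classes with fixed pair weights when only the order is known. Wu et al. (2023) estimate the priors from one comparison under irreducibility assumptions. Theorem 7 allows every Π, makes no assumption on $p_P$ and $p_N$, and includes lower bounds.

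**Minimax detection.** Lower bounds from the second moment of a mixture are classical (Ingster and Suslina 2003). Wei, Wainwright, and Guntuboyina (2019) study Gaussian testing over cones and find a squared radius of order $\sqrt{\log m}$ for monotone sequences. The sparse multiscale distribution used for Corollary 9 follows their idea.

The closest work in technique concerns Gaussian mean shifts from an arbitrary set. Abdalla, Paouris, and Vershynin (2026) give an overlap lower bound and match it under regularity conditions. Zheng and Wang (2026, Theorem 2) remove those conditions. They show, for compact Θ, that $\mathcal E(\Theta/2)\le-2\log\mathrm{Aff}(\Theta)\le\mathcal E(\Theta)$, where Aff is the largest Hellinger affinity between the standard Gaussian and a mixture of its shifts by Θ. The energy and its tightness for Gaussian detection are thus not new here.

Their proof uses a Gaussian reverse Hölder inequality. Here the noise is discrete, unknown and dependent on the signal, and the probe must itself be found in a VC class. We do not use their theorem. Theorem 3 rests on a convexity argument for quantile maps, with the coordinates θ² controlling the nonlinear remainder.

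**Other tools.** The random revelation order in Lemma 4 is the device behind Owen's (1972) formula for the Shapley value. Lemma 8 uses the argument of Welch (1974). The links of Algorithm 1 are those of classical chaining.

## 6 Conclusion

For arbitrary knowledge of the class priors, an energy radius and a class-independent sign radius describe the minimax AUC regret of Uᵐ learning, within the limits stated in Theorem 7. We do not know whether the term $\varepsilon^2\log(1/\kappa)$ is necessary, or whether the sign radius can be taken at the full sample size in the upper bound. The dependence on the confidence level is also open, as is the question of which sets Π admit an efficient optimal learner.

## References

- Abdalla, P.; Paouris, G.; and Vershynin, R. 2026. On the geometry of Gaussian mean shift detection. arXiv:2611.14264.
- Charoenphakdee, N.; Lee, J.; and Sugiyama, M. 2019. On symmetric losses for learning from corrupted labels. *ICML*.
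- Fan, K. 1953. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.
- Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.
- Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Ingster, Y.; and Suslina, I. 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Lu, N.; Lei, S.; Niu, G.; Sato, I.; and Sugiyama, M. 2021. Binary classification from multiple unlabeled datasets via surrogate set classification. *ICML*.
- Menon, A.; van Rooyen, B.; Ong, C. S.; and Williamson, R. 2015. Learning from corrupted binary labels via class-probability estimation. *ICML*.
- Owen, G. 1972. Multilinear extensions of games. *Management Science* 18.
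- Scott, C.; and Zhang, J. 2020. Learning from label proportions: A mutual contamination framework. *NeurIPS*.
- Wei, Y.; Wainwright, M. J.; and Guntuboyina, A. 2019. The geometry of hypothesis testing over convex cones. *Ann. Statist.* 47.
- Welch, L. 1974. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20.
- Wu, Y.; Xia, X.; Yu, J.; Han, B.; Niu, G.; Sugiyama, M.; and Liu, T. 2023. Making binary classification from multiple unlabeled datasets almost free of supervision. arXiv:2306.07036.
- Xie, Z.; Liu, Y.; and Li, M. 2023. AUC optimization from multiple unlabeled datasets. arXiv:2305.15776.
- Zheng, Z.; and Wang, Y. 2026. Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.

## Appendix

We use Haussler's (1995) bound: under any probability measure and for $0<\alpha\le1$, the class $\mathcal S$ has an α-net in symmetric difference of size at most $(C/\alpha)^d$. For independent $X_j$ and fixed $a\in\mathbb R^N$, it implies

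$$
\mathbb E\sup_{S\in\mathcal S}\Big|\sum_ja_j\big(\mathbf 1_S(X_j)-\Pr(X_j\in S)\big)\Big|\le C\sqrt d\,|a|. \tag{2}
$$

This follows by symmetrization and Dudley's entropy integral, with the nets taken under $\sum_ja_j^2\delta_{X_j}/|a|^2$.

### A Proofs of Lemmas 1 and 2

**Lemma 1.** Part 1 follows from Jensen's inequality and $\mathbb E\langle\theta,\theta'\rangle=|\mathbb E\theta|^2\ge0$. For part 2, take ν to be a point mass, and note that $|u_\pi|^2\le N\bar\pi(1-\bar\pi)$.

For part 3, let $n'=\lfloor n/11\rfloor$, so that $n/22\le n'\le n/11$. This gives the claim about κ. Write $\langle u_\pi,u_{\pi'}\rangle=\pi^\top A_n\pi'$. Since $y^\top A_ny=\min_b\sum_in_i(y_i-b)^2$, we have $0\preceq A_n\preceq22A_{n'}$. For every k,

$$\mathbb E(\pi^\top A\pi')^k=\langle A^{\otimes k}\,\mathbb E\pi^{\otimes k},\ \mathbb E\pi^{\otimes k}\rangle$$

is monotone in the positive semidefinite matrix A. Summing the exponential series gives $\varepsilon_{n'}\le\sqrt{22}\,\varepsilon_n$. ∎

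**Lemma 2.** Let $\hat\mu$ be the empirical measure of the block. We have $\mathbb E\Lambda_W=\beta\Delta$ and $\mathbb E\hat\mu=\mu$. By (2) and Markov's inequality, with probability at least 0.99,

$$\sup_{\mathcal S}|\Lambda_W-\beta\Delta|\le C\sqrt d,\qquad \sup_{\mathcal S}|\hat\mu-\mu|\le C\sqrt{d/N}.$$

By monotone limits, the same bounds hold on the sets $\{f\ge t\}$. By (1), the difference $G_W(f)-\beta(\mathrm{AUC}(f)-\frac12)$ is the integral of $\frac12\operatorname{sgn}(f(x)-f(x'))$ against

$$(\Lambda_W-\beta\Delta)\otimes\hat\mu+\beta\,\Delta\otimes(\hat\mu-\mu).$$

Both $\Lambda_W-\beta\Delta$ and $\hat\mu-\mu$ have total mass zero. The claim follows from $\operatorname{sgn}(f-t)=\mathbf 1_{f>t}+\mathbf 1_{f\ge t}-1$ and $|\beta|\le\sqrt N$. ∎

### B Proof of Theorem 3

The 1-Lipschitz functions with $\mathbb E_0\varphi=0$ form a convex set that is compact in the uniform norm. For a finitely supported ν on Θ, let V ≥ 0 be the maximum of $\int\mathbb E_{x(\theta)}\varphi\,d\nu$ over this set. This payoff is affine in both arguments and continuous in φ. By the minimax theorem (Fan 1953), it suffices to prove, for each ν, that

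$$\mathcal E(\Theta/\sqrt6)\le C(1+V)^2. \tag{3}$$

Fix ν, and put $r=202(1+V)$ and $\tau=4r^2$.

**Step 1: rare events remain rare.** We claim that

$$P_0(H)\le e^{-\tau}\quad\Longrightarrow\quad\nu\{\theta:\ P_{x(\theta)/6}(H)>0.1\}\le0.1 . \tag{4}$$

We may assume $P_0(H)>0$. The gradient of $\log P_a(H)$ in a is $\mathbb E_a[s\mid H]$, where $s_j=z_j/(1+a_jz_j)$. Under $P_a$, the $s_j$ are independent, centered and bounded by 2. For a unit vector v and t > 0, Jensen's inequality and Hoeffding's lemma give

$$t\,\mathbb E_a[\langle v,s\rangle\mid H]\le2t^2+\log(1/P_a(H)).$$

Optimizing t gives $|\nabla\log P_a(H)|\le\sqrt{8\log(1/P_a(H))}$. Hence $\psi(z)=\sqrt{\log(1/P_{z/2}(H))}$ is 1-Lipschitz on $[-1,1]^{2N}$, and so is $\varphi=(r-\psi)_+$.

The map $a\mapsto P_a(H)$ is multilinear, and $P_a$ has mean a/3. Therefore $\mathbb E_{6a}e^{-\psi^2}=P_a(H)$. Markov's inequality now gives $\mathbb E_0\varphi\le re^{r^2-\tau}\le1$.

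If $P_a(H)>0.1$, then $e^{-\psi^2}\ge1/20$ with $P_{6a}$-probability at least 1/20. On that event ψ ≤ 2, so $\mathbb E_{6a}\varphi\ge(r-2)/20$. Since φ ≥ 0 and $\int\mathbb E_{x(\theta)}\varphi\,d\nu\le V+1$, the set in (4) has measure at most $20(V+1)/(r-2)\le0.1$.

**Step 2: tilts and quantile maps.** For a small real b, let $\ell_b(z)=e^{tz}/\mathbb E_0e^{tz}$ on [−1,1], with t chosen so that $\mathbb E_0[z\ell_b(z)]=b/3$. This mean equals $t/3+O(t^3)$. So t has the sign of b, and $\ell_b(z)=1+bz+O(b^2)$.

For small a and b, let $P_{a,b}$ be the probability law whose density relative to $P_0$ is

$$p_{a,b}(z)=\frac{(1+az)\,\ell_b(z)}{1+ab/3}=1+(a+b)z+O(a^2+b^2).$$

Let $q_{a,b}$ be the increasing bijection of [−1,1] that carries $P_0$ to $P_{a,b}$. Put $q_a=q_{a,0}$, which carries $P_0$ to $P_a$. From $q_{a,b}'=1/p_{a,b}(q_{a,b})$ we first get $q_{a,b}(y)=y+O(|a|+|b|)$, and then

$$
q_{a,b}(y)=y+\tfrac12(a+b)(1-y^2)+e_{a,b}(y),\qquad e_{a,b}(\pm1)=0,\quad|e'_{a,b}|\le C_1(a^2+b^2), \tag{5}
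$$

with a universal $C_1\ge1$. In particular $|e_{a,b}(y)|\le C_1(a^2+b^2)(1-y^2)$. Set $B=100C_1$, and then choose $c_0$ small enough for all the expansions used here. For vectors a and b, we take products of these densities and apply the maps coordinatewise.

For a map $\theta\mapsto a(\theta)$ with small coordinates and a level t, define

$$\mathcal K=\Big\{z\in[-1,1]^N:\ \int\ell_{a(\theta')}(z)\,\nu(d\theta')\le e^t\Big\}.$$

This set is convex, because each $\ell_b$ is the exponential of an affine function. Markov's inequality gives $P_0(\mathcal K^c)\le e^{-t}$. Integrating the defining inequality over $\mathcal K$ against $P_{a(\theta)}$ gives

$$
\int\prod_j\big(1+a_j(\theta)a_j(\theta')/3\big)\ P_{a(\theta),a(\theta')}(\mathcal K)\ \nu(d\theta')\le e^t. \tag{6}
$$

We will show that the probability in (6) is at least 1/2 for *every* pair from a set of large ν-measure.

**Step 3: the squares have small energy.** Let $\mathcal K_1$ be the set above for $a(\theta)=B\theta^2$ and $t=\tau$. Since $a(\theta)\ge0$, decreasing a coordinate of a point of $\mathcal K_1$ keeps it in $\mathcal K_1$. Recall that $x(\theta)/6=(4\theta,8B\theta^2)$. By (4), the set $\Theta_1=\{\theta:P_{8B\theta^2}(\mathcal K_1)\ge0.9\}$ has $\nu(\Theta_1)\ge0.9$.

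For small $a,b\ge0$, (5) gives

$$q_{a,b}(y)\le y+(a+b)(1-y^2)\le\tfrac12\big(q_{8a}(y)+q_{8b}(y)\big).$$

Apply these maps to one common $y\sim P_0$. Convexity and monotonicity of $\mathcal K_1$ give $P_{B\theta^2,B\theta'^2}(\mathcal K_1)\ge0.8$ for all $\theta,\theta'\in\Theta_1$. Since $1+s\ge e^{s/2}$ on [0,1], (6) yields

$$\iint_{\Theta_1\times\Theta_1}\exp\big(B^2\langle\theta^2,\theta'^2\rangle/6\big)\,d\nu\,d\nu\le2e^\tau. \tag{7}$$

**Step 4: second-order perturbations are harmless.** Let $\mathcal K_2$ be the set for $a(\theta)=\theta$ and $t=\tau+10$. By (4), the set $\Theta_2=\{\theta:P_{4\theta}(\mathcal K_2)\ge0.9\}$ has $\nu(\Theta_2)\ge0.9$.

Call a product law *θ-flat* if, for every j, its j-th density relative to $P_0$ is within $40C_1\theta_j^2$ of 1. Let $\Theta_3$ be the set of $\theta\in\Theta_1$ for which some θ-flat law $F_\theta$ has $F_\theta(\mathcal K_2^c)>0.1$.

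The densities of $F_\theta$ and $F_{\theta'}$ have inner product at most $\prod_j(1+1600C_1^2\theta_j^2\theta_j'^2)$ in $L^2(P_0)$. Since $1600C_1^2\le B^2/6$, (7) shows that the density of $\int_{\Theta_3}F_\theta\,d\nu$ has squared norm at most $2e^\tau$. By Cauchy–Schwarz,

$$0.1\,\nu(\Theta_3)\le\big(2e^\tau P_0(\mathcal K_2^c)\big)^{1/2}\le\sqrt2\,e^{-5}<0.01 .$$

Thus $\Theta_*=(\Theta_1\cap\Theta_2)\setminus\Theta_3$ has $\nu(\Theta_*)\ge0.7$.

**Step 5: conclusion.** For small a and b of either sign, put $e=e_{a,b}-(e_{4a,0}+e_{4b,0})/4$, so that $|e'|\le5C_1(a^2+b^2)$. Define

$$g_1(y)=y+\frac{4a^2e(y)}{a^2+b^2},\qquad g_2(y)=y+\frac{4b^2e(y)}{a^2+b^2},$$

with both maps equal to the identity if a = b = 0. By (5),

$$q_{a,b}=\tfrac14\,(q_{4a}+q_{4b}+g_1+g_2).$$

The map $g_1$ fixes ±1 and satisfies $|g_1'-1|\le20C_1a^2\le1/2$. It therefore carries $P_0$ to a law whose density is within $40C_1a^2$ of 1. The same holds for $g_2$ with b in place of a.

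Apply this coordinatewise with $a=\theta$ and $b=\theta'$, where $\theta,\theta'\in\Theta_*$. Each of the four images of $y\sim P_0$ lies in $\mathcal K_2$ with probability at least 0.9. By convexity, $P_{\theta,\theta'}(\mathcal K_2)\ge0.6$. Since $1+s\ge e^{s-s^2}$ for $|s|\le1/2$, (6) gives

$$\iint_{\Theta_*\times\Theta_*}\exp\big(\langle\theta,\theta'\rangle/3-\langle\theta^2,\theta'^2\rangle/9\big)\,d\nu\,d\nu\le2e^{\tau+10}.$$

Combining this with (7) by Cauchy–Schwarz gives $\iint_{\Theta_*\times\Theta_*}e^{\langle\theta,\theta'\rangle/6}\,d\nu\,d\nu\le2e^{\tau+5}$. Conditioning ν on $\Theta_*$ shows that $\mathcal E(\Theta/\sqrt6)\le\tau+7$, which proves (3). ∎

### C Proofs of Lemmas 4 and 5

**Lemma 4.** Expanding a multilinear polynomial F around $x=\mathbb EZ$ gives

$$\mathbb EF(Z)^2=\sum_{A\subset\{1,\dots,k\}}(\partial_AF(x))^2\prod_{j\in A}\operatorname{Var}Z_j . \tag{8}$$

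A variable with values ±1/2 and mean $x_j$ has variance $1/4-x_j^2\ge\operatorname{Var}Z_j$. Replacing each $Z_j$ by such a variable can only increase (8). Taking $F=\partial_jT$ and summing over j gives $\mathbb E|\nabla T(Z)|^2\le1$. Formula (8) also gives

$$\operatorname{Var}T(Z)\le\sum_j\operatorname{Var}(Z_j)\,\mathbb E(\partial_jT(Z))^2\le\tfrac14 .$$

Draw independent uniform times $t_j\in[0,1]$. Let $Z^s_j=Z_j\mathbf 1_{t_j<s}$ and define $w_j=\partial_jT(Z^{t_j})$. For fixed s, the vector $Z^s$ has independent coordinates with second moments at most 1/4. Since $\partial_jT$ does not depend on coordinate j,

$$\mathbb E|w|^2=\int_0^1\mathbb E|\nabla T(Z^s)|^2\,ds\le1 .$$

Revealing the coordinates in time order gives $T(Z)-T(0)=\sum_jw_jZ_j$. Hence

$$\langle w,x\rangle-T(x)+T(0)=\big(T(Z)-T(x)\big)-\sum_jw_j(Z_j-x_j).$$

The first term has $L^2$ norm at most 1/2, because $\mathbb ET(Z)=T(x)$. Given the times, the second is a sum of martingale differences, so its $L^2$ norm is also at most 1/2. ∎

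**Lemma 5.** Fix a small universal $\eta\le c_0/2$.

*One witness for all signal strengths.* For integers $l_0\le l\le\log_2(1/\varepsilon)$, with $l_0$ a large universal constant, let

$$\Theta^{(l)}=\{\eta\gamma u_\pi:\ \pi\in\Pi,\ 2^l\varepsilon\le|\gamma|\le1\}.$$

Under any finitely supported distribution on the pairs (γ, π), one sign of γ has mass at least 1/2. Moreover, $e^{\gamma\gamma's}\ge e^{4^l\varepsilon^2s}-1$ for every real s when $\gamma\gamma'\ge4^l\varepsilon^2$. With Lemma 1, these facts give

$$\mathcal E(\Theta^{(l)}/\sqrt6)\ge\log\frac{e^{\eta^24^ld/6}-1}{4}\ge\frac{\eta^24^ld}6-2 .$$

Theorem 3 supplies witnesses $\varphi_l$ with $\mathbb E_{x(\theta)}\varphi_l\ge2r_l$ on $\Theta^{(l)}$, where $r_l=c2^l\sqrt d\ge2^{l-l_0}$.

The function $\varphi=\max_l(\varphi_l-r_l)_+$ is 1-Lipschitz. The Poincaré inequality on the cube gives $\mathbb E_0\varphi_l^2\le1$, so $\mathbb E_0\varphi\le\sum_l1/r_l\le2$. The multilinear polynomial $T(x)=\mathbb E_x\varphi$ therefore satisfies

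$$T(x(\eta\gamma u_\pi))-T(0)\ge c|\gamma|\sqrt d/\varepsilon-2\qquad\text{for }\pi\in\Pi,\ \ 2^{l_0}\varepsilon\le|\gamma|\le1 . \tag{9}$$

For $|a|\le1/2$, the quantile map $z=q_a(y)$ of $P_a$ solves $y=z-a(1-z^2)/2$. Hence $\partial z/\partial a=(1-z^2)/(2+2az)\in[0,1]$. Coupling through y shows that T is 1-Lipschitz on $[-\frac12,\frac12]^{2N}$, so Lemma 4 applies to T.

*The rule.* Let $\hat h$ be the average of h on the first block. On the other four blocks, indexed by $s=1,\dots,4$, put $Y_j^{(s)}=\eta(h(X_j^{(s)})-\hat h)$. Apply Lemma 4 to

$$Z=\big(24Y^{(1)},\ 48B\,Y^{(2)}Y^{(3)}\big),$$

where the product is coordinatewise. Call the result $w=(w',w'')$, and put

$$v_j=24w_j'+48B\,w_j''\,Y_j^{(4)} .$$

Normalize v to unit length, unless v = 0. Then set to zero the entries larger than 1/Q in absolute value, and subtract the mean. The resulting W has the three deterministic properties in the lemma.

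*Analysis.* Let $\gamma=\Delta(h)\in[-1,1]$, $\theta=\eta\gamma u$ and $b=\mu(h)-\hat h$. With probability at least 0.9975, we have $|b|\le20/\sqrt N$. This is at most 1, because $N\ge d/\varepsilon^2$. Condition on such a first block.

Each $Y^{(s)}$ then has mean $\tilde\theta=\theta+\eta b\mathbf 1\in[-c_0,c_0]^N$, and $|\tilde\theta-\theta|\le20\eta$. Its coordinates have second moments at most $9\eta^2$. For η small, Z therefore satisfies the hypotheses of Lemma 4, with mean $x(\tilde\theta)$. Also $|x(\tilde\theta)-x(\theta)|\le C$.

Since $Y^{(4)}$ is independent of w, we have $\mathbb E|v|^2\le C$, and

$$\langle v,\tilde\theta\rangle-\langle w,x(\tilde\theta)\rangle=48B\sum_jw_j''\tilde\theta_j(Y_j^{(4)}-\tilde\theta_j)$$

has second moment at most C. By Lemma 4, (9) and Markov's inequality, with conditional probability at least 0.995,

$$|v|\le C,\qquad \eta\gamma\langle v,u\rangle=\langle v,\theta\rangle\ge c|\gamma|\sqrt d/\varepsilon-C .$$

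For $C_2$ large and $c_2$ small, this gives $|\langle v/|v|,u\rangle|\ge2Q$. The discarded entries have $\ell_1$ norm at most Q, and $\|u\|_\infty\le1$. Subtracting the mean does not change the inner product with u. Hence $|\langle W,u\rangle|\ge Q$. ∎

### D Proof of Lemma 6

**Step 1: the links are small.** Let $t=C(d/N)\log(eN/d)$. We claim that, with probability at least 0.99,

$$\mu(A)\le8\hat\mu(A)+t\qquad\text{for all }A=S\triangle S'\text{ with }S,S'\in\mathcal S\cup\{\emptyset\}. \tag{10}$$

The usual symmetrization applies although the instances are not identically distributed. If some A violates (10), Chebyshev's inequality shows that an independent copy $\hat\mu'$ has $\hat\mu'(A)\ge\mu(A)/2\ge4\hat\mu(A)+t/2$ with probability at least 1/2. Now swap each $X_j$ with its copy at random. For a fixed trace on the 2N points, Hoeffding's inequality bounds the probability that $\hat\mu'(A)\ge4\hat\mu(A)+t/2$ by $e^{-0.09Nt}$. By Sauer's lemma there are at most $(CN/d)^{2d}$ traces, which proves (10).

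Lemma 1 gives $d/N\le\kappa\varepsilon^2$. Hence $t\le C\kappa\varepsilon^2\log(e/(\kappa\varepsilon^2))\le C\kappa\omega$. Condition on block 1 and assume (10). Since $\kappa\omega\le2^{-K}$, every link A of level k satisfies

$$\rho(A):=\max\{p_P(A),p_N(A)\}\le\mu(A)+|\Delta(A)|\le C2^{-k}+|\Delta(A)|. \tag{11}$$

**Step 2: some link gives a good probe.** Let M be the maximum of $\lambda_k|\Delta(A)|$ over all levels and links. For $S\in\mathcal S$, let $S_k$ be a nearest element of $\mathcal S_k$. Both $p_P$ and $p_N$ are at most μ/κ, so (10) gives $|\Delta(S)-\Delta(S_{K+1})|\le C\omega$. Each increment $\Delta(S_k)-\Delta(S_{k-1})$ involves two links, and $\sum_k1/\lambda_k\le3$. Therefore

$$D\le6M+C\omega .$$

By choosing $C_3$ large, we can thus make M/ω exceed any given constant.

Let (k, A) attain M, and let $s\le k$ be the largest integer with $2^s\rho(A)\le1$. Then $s\ge0$, and $h=2^{s/2}\mathbf 1_A$ satisfies the moment conditions of Lemma 5. Since $2^{-s}\le2^{-k}+2\rho(A)$, (11) gives

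$$\Delta(h)^2\ge c\min\{2^kM^2/\lambda_k^2,\ M/\lambda_k\}\ge c\min\{M^2,\ M\omega\}\ge C_2^2\varepsilon^2 .$$

Here we used $\lambda_k^2\le C2^k$ and $\lambda_k\le C/\omega$. So with probability at least 0.99, this candidate has $|\langle W,u\rangle|\ge Q$.

**Step 3: validation.** Put $b_k=k$ for $k\le K$ and $b_{K+1}=K+\log(1/\kappa)$. By Haussler's bound, there are at most $e^{Cdb_k}$ candidates of level k. Condition on all candidates.

On block 7, $\Lambda_W(A)$ has mean $\langle W,u\rangle\Delta(A)$, variance at most ρ(A), and independent summands bounded by 2/Q. Recall that $Q=c_2\sqrt d/\varepsilon$. By Bernstein's inequality and a union bound, with probability at least 0.99 every candidate satisfies

$$
\frac{\lambda_k}Q\big|\Lambda_W(A)-\langle W,u\rangle\Delta(A)\big|
\le C\lambda_k\big(\varepsilon\sqrt{\rho(A)b_k}+\varepsilon^2b_k\big).
$$

For every $k\le K+1$, the definitions give

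$$\varepsilon^2\lambda_kb_k\le C\omega,\qquad \varepsilon^2\lambda_k^22^{-k}b_k\le C\omega^2 .$$

Also $\rho(A)\le C2^{-k}+M/\lambda_k$ by (11). The scaled error is therefore at most $C(\omega+\sqrt{M\omega})\le M/4$.

The candidate of Step 2 has $\lambda_k|\Lambda_W(A)|\ge3QM/4$, so the selected candidate does too. The selected candidate then satisfies $|\langle W,u\rangle|\,\lambda_k|\Delta(A)|\ge QM/2$. Since $\lambda_k|\Delta(A)|\le M$, we get $|\langle W,u\rangle|\ge Q/2$. ∎

### E Proof of Theorem 7

**Upper bounds.** We may assume that ω is small. By Lemma 1, the value of ω for a block is at most C times its value for the full sample, so we work with blocks.

By (1), $|\mathrm{AUC}(f)-\frac12|\le D$ for all $f\in\mathcal F$. Every output thus has regret at most 2D, and we may assume that D/ω exceeds a large constant.

With probability at least 0.96, the conclusions of Lemmas 6 and 2 both hold, and $\beta=\langle W,u\rangle$ satisfies $|\beta|\ge Q/2$. If β > 0, then $f_+$ has regret at most $C\sqrt d/|\beta|\le C\varepsilon$. If β < 0, the same holds for $f_-$. This proves the upper bound in (b).

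For (a), we may also assume $D\ge2(\sigma+\omega)$. By Lemma 2, $|\Delta(\hat S)|\ge D-C\varepsilon\ge D/2$, and $\Lambda_W(\hat S)$ has the sign of $\beta\Delta(\hat S)$. The bits in step 6 follow the coin model with $q_P=p_P(\hat S)$ and $q_N=p_N(\hat S)$. The majority of the three tests finds the sign of $\Delta(\hat S)$ with probability at least 27/32. The algorithm then knows the sign of β, and its total failure probability is below 1/4.

For (c), let Γ be the closed convex cone generated by the profiles, and let $\mathrm P_\Gamma$ be the Euclidean projection onto Γ. Every element of Γ has coordinate sum zero and nonnegative inner product with u. Also $\langle W-\mathrm P_\Gamma W,u\rangle\le0$, and likewise for −W. Hence

$$W'=\tfrac12\big(\mathrm P_\Gamma W+\mathrm P_\Gamma(-W)\big)$$

has $|W'|\le1$ and $\langle W',u\rangle\ge|\beta|/2$. Use W′ in step 5 and return $f_+$.

**The energy lower bound.** We use the notation of the full sample. Let $\gamma=\min\{1,\varepsilon\}/200$. Since 100γ < ε, Jensen's inequality gives a finitely supported ν on Π with

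$$\log\mathbb E_{\pi,\pi'\sim\nu}\,e^{\gamma^2\langle u_\pi,u_{\pi'}\rangle}\le10^{-4}d .$$

Let $k=\lfloor d/2\rfloor$, and let μ be uniform on a shattered set $\{a_1,b_1,\dots,a_k,b_k\}$. For $v\in\{\pm1\}^k$, put $s_v(a_l)=v_l$ and $s_v(b_l)=-v_l$. Draw v uniformly and π ∼ ν independently, and set

$$p_P=(1+\gamma(1-\bar\pi)s_v)\mu,\qquad p_N=(1-\gamma\bar\pi s_v)\mu .$$

Then $X_j\sim(1+\gamma u_js_v)\mu$. Given v, the density of the data relative to $\mu^N$ has second moment

$$\mathbb E\prod_j(1+\gamma^2u_ju_j')\le e^{10^{-4}d}.$$

The mutual information between v and the data is therefore at most $10^{-4}d\le3\cdot10^{-4}k$. If the learner returns two scorers, revealing which is better adds at most log 2. In the one-output case, and in the two-output case with d ≥ 300, the scorer f that counts carries at most 0.005k nats about v.

Guess $v_l=1$ exactly when $f(a_l)>f(b_l)$. The bits $v_l$ are independent, so Fano's and Pinsker's inequalities show that the expected fraction of wrong guesses is at least $\frac12-\sqrt{0.005/2}=0.45$. With probability above 1/3, at least k/10 guesses are wrong.

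By (1),

$$\mathrm{AUC}(f)-\tfrac12=\frac\gamma{4k^2}\sum_{s_v(x)=1,\ s_v(x')=-1}\operatorname{sgn}(f(x)-f(x')),$$

and by shattering some member of $\mathcal F$ makes every term equal to 1. Let $x_l^+$ and $x_l^-$ be the points of the l-th pair with $s_v=1$ and $s_v=-1$. If the guesses at l and l′ are both wrong, then $f(x_l^+)\le f(x_{l'}^-)$ or $f(x_{l'}^+)\le f(x_l^-)$. So at least $(k/10)^2/2$ terms are nonpositive, and the regret is at least γ/800.

**The sign lower bound.** Identify the bit values 1 and 0 with two shattered points $x_1$ and $x_0$. The coin model becomes a Uᵐ problem with

$$\mathrm{AUC}(f)-\tfrac12=\tfrac12(q_P-q_N)\operatorname{sgn}(f(x_1)-f(x_0)).$$

A scorer of regret below $|q_P-q_N|/2$ reveals the sign of $q_P-q_N$. Hence $\sigma_n(\Pi)\le2R_n(\mathcal F,\Pi)$. Neither lower bound used $f\in\mathcal F$. ∎

### F Proofs for Section 4

**Lemma 8.** Let y be the projection of u. Under any ν, all the moments $\mathbb E\langle u,u'\rangle^k=|\mathbb Eu^{\otimes k}|^2$ are nonnegative. The moment of order 2d is at least $|\mathbb Ey^{\otimes2d}|^2$, which is the squared Frobenius norm of $\mathbb E\,y^{\otimes d}(y^{\otimes d})^\top$.

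This matrix is positive semidefinite. Its trace is at least $I'^d$, and its rank is at most $\binom{L+d-1}d\le(e(L+d)/d)^d$. Keeping one term of the exponential series and using $(2d)!\le(2d)^{2d}$, we get

$$\mathbb E\,e^{\varepsilon^2\langle u,u'\rangle}\ge\Big(\frac{\varepsilon^4I'^2}{4e\,d\,(L+d)}\Big)^d .$$

The right side equals $e^d$ when $\varepsilon^2=2e\sqrt{d(d+L)}/I'$. ∎

**Corollary 9.** By Harris's (1960) inequality, two coordinatewise nonincreasing functions have nonnegative covariance under a product measure. So Theorem 7(c) applies, and it remains to compute $\varepsilon_n$.

*Upper bound.* Partition $\{1,\dots,2^J\}$ into the intervals $\{1\},\{2\},\{3,4\},\dots,\{2^{J-2}+1,\dots,2^{J-1}\}$ and their mirror images. There are 2J intervals, and neighbouring ones differ in length by a factor of at most 2.

Let y be a centered nonincreasing sequence, and let ȳ be obtained by averaging y on each interval. On each interval other than the first, which is a singleton, $y_+$ is at most the value of $\bar y_+$ on the preceding interval. Hence $|y_+|^2\le3|\bar y_+|^2$. The negative parts obey the same bound, by using the succeeding interval.

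So averaging along one axis of the grid keeps at least a third of the variance within each line. It also preserves the line means and monotonicity. After averaging along all r axes, Lemma 8 applies with $L=(2J)^r$ and $I'=3^{-r}I$.

*Lower bound.* For $l\in\{\lceil J/2\rceil,\dots,J-1\}^r$, let $e_l\in\mathbb R^N$ be the unit-norm indicator of the instances whose dataset lies in the box $\prod_a\{1,\dots,2^{l_a}\}$. There are $L'=\lfloor J/2\rfloor^r$ such vectors. Their Gram matrix has entries $2^{-\|l-l'\|_1/2}$ and row sums at most $6^r$.

Let $s=\min\{L',\lceil\sqrt{dL'}\rceil\}$ and choose a uniformly random set A of s indices. Define the priors, listed by instance, as

$$\pi=\sqrt{2I/s}\,\sum_{l\in A}e_l .$$

They are monotone and at most $4^r(2I/(n_0\sqrt m))^{1/2}\le1$. They vanish on at least half of the instances, so $|u_\pi|^2\ge|\pi|^2/2\ge I$. Thus $\pi\in\Pi$. Since the priors are nonnegative, $\langle u_\pi,u_{\pi'}\rangle\le\langle\pi,\pi'\rangle$.

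Choose ε so that $t:=2\varepsilon^2I/s=6^{-r}/9$. Given A′, the numbers $\sum_{l'\in A'}\langle e_l,e_{l'}\rangle$ lie in $[0,6^r]$ and sum over l to at most $6^rs$. Exponential moments under sampling without replacement are at most those under sampling with replacement (Hoeffding 1963, Theorem 4). Therefore

$$\log\mathbb E\,e^{\varepsilon^2\langle\pi,\pi'\rangle}\le s\log\big(1+2t\,6^rs/L'\big)\le8t\,6^rd<d .$$

It follows that $\varepsilon_n^2\ge6^{-r}s/(18I)$. Scaling one of these priors down gives a member of Π with $|u_\pi|^2=I$, so also $\varepsilon_n^2\ge d/I$. The two bounds together give the claim. ∎

**Corollary 10.** For the upper bound on $\varepsilon_n$, apply Lemma 8 twice. The span of $\mathbf 1_{U_1}-\mathbf 1_{U_2}$ gives L = 1 and $I'=n_0g^2/2$. The vectors that are constant on each dataset give L = m and $I'=I$.

For the lower bound, let $\pi_1=(1+g)/2$ and $\pi_2=(1-g)/2$. Group the other datasets into $k=m/2-1$ pairs. Give the l-th pair the priors $\frac12\pm b\xi_l$, where the $\xi_l$ are independent fair signs and $b^2=I/(2n_0k)\le1/4$. Then $\pi\in\Pi$, and

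$$\log\mathbb E\,e^{\varepsilon^2\langle u,u'\rangle}=\frac{\varepsilon^2n_0g^2}2+k\log\cosh\frac{\varepsilon^2I}k\le\frac{\varepsilon^2n_0g^2}2+\min\Big\{\varepsilon^2I,\ \frac{\varepsilon^4I^2}{2k}\Big\}.$$

This is below d when ε² is a small constant times the claimed value.

Comparing the averages of the bits in $U_1$ and $U_2$ gives $\sigma_{\lfloor n/11\rfloor}\le C/(g\sqrt{n_0})$.

Conversely, fix one π as above, and take $q_P=(1+s)/2$ and $q_N=(1-s)/2$ with $s\le1/2$. Exchange $q_P$ with $q_N$ and flip every $\xi_l$. This reverses the correct answer but changes the law of the bits only in $U_1$ and $U_2$. The two laws have Kullback–Leibler divergence at most $Cn_0g^2s^2$. Pinsker's inequality gives $\sigma_n\ge c\min\{1,1/(g\sqrt{n_0})\}$, and Theorem 7(a) completes the proof. ∎
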